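# Testing for threshold regulation without trimming: the null distribution of the supLM statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supremum Lagrange multiplier test of Chan, Giannerini, Goracci and Tong compares an integrated moving-average model of order one with a threshold autoregressive moving-average model. Its known null limit rests on tightness conditions verified for Gaussian innovations, and requires the threshold to stay away from the sample extremes. We derive the null distribution when the threshold is searched over the whole sample, or when any vanishing fraction is trimmed from each end. We assume a driftless, invertible null model with independent and identically distributed innovations having a finite moment of some order above two. Without trimming, the statistic minus $2\log\log n+4\log\log\log n$ has an explicit, parameter-free Gumbel limit. This is the Darling–Erdős centring for four restrictions, although only two are tested. Under the same assumptions we obtain the limit for fixed trimming, with no tightness condition.

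*Keywords:* Brownian local time; Darling–Erdős theorem; Lagrange multiplier test; Threshold autoregressive moving-average model; Unit root.

## 1 Introduction

Many series wander freely over most of their range and are pushed back only at extreme levels. In their analysis of real exchange rates, Chan et al. (2024) search for a threshold between the 1st and 99th percentiles and locate it near the 96th. (Here and below we refer to the arXiv version of that paper.) The thresholds of interest can thus be the ones that conventional trimming removes.

Tests of a unit root against threshold autoregression have been studied by Caner and Hansen (2001), Bec et al. (2004), Kapetanios and Shin (2006), Bec et al. (2008) and Park and Shintani (2016), among others. Chen and Stengos (2026) give a quantile-trimmed test for regression with an exogenous, nearly integrated threshold variable. Park and Whang (2005) and Escanciano (2007) treat the score process indexed by the level of a martingale, without standardizing it at each level. To our knowledge, no limit law is available for the standardized statistic when the search reaches the extremes of an integrated series.

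The closest result is Theorem 1 of Chan et al. (2024), who allow for measurement error by taking an IMA(1,1) null and a TARMA(1,1) alternative. They derive the limit of the supremum Lagrange multiplier (supLM) statistic over a fixed range of rescaled thresholds. They assume two tightness conditions, one of them a fourth-moment bound, and verify these for Gaussian innovations.

We remove both the tightness conditions and the restriction on the range, for independent and identically distributed (i.i.d.) innovations with slightly more than two moments. The answer differs from the familiar one in change-point analysis. There, an untrimmed test of $q$ restrictions is centred at $2\log\log n+q\log\log\log n$ (Darling and Erdős, 1956; Csörgő and Horváth, 1997). Here $q=2$, but the correct coefficient is $4$. Near the sample minimum, the score and the information are functionals of the same local time, so the extreme value theory of chi-squared processes does not apply.

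Sections 2 and 3 introduce the model and the statistic, Section 4 states the results, and Section 5 concludes. The proofs are in the Supplement.

## 2 The threshold model

Consider the TARMA(1,1) model
$$X_t=\phi_0+X_{t-1}+(\phi_{1,0}+\phi_{1,1}X_{t-1})I(X_{t-1}\le r)+\varepsilon_t-\theta\varepsilon_{t-1},\qquad 1\le t\le n,$$
with $X_0$ fixed. Absence of regulation is the hypothesis $H_0:\phi_{1,0}=\phi_{1,1}=0$. We work under the following condition.

**C1:** $H_0$ holds with $\phi_0=0$ and $|\theta|<1$. The innovations are i.i.d. with mean zero, variance $\sigma^2>0$, and $E|\varepsilon_t|^p<\infty$ for some $p>2$.

The innovations need not have a density.

## 3 The Lagrange multiplier statistic

Let $B$ be the backshift on $\mathbb R^n$, with $(Bv)_1=0$. Given null estimates $(\hat\phi_0,\hat\theta)$, put
$$\Pi=(1-\hat\theta B)^{-1},\qquad \hat\varepsilon=\Pi\,(X_t-X_{t-1}-\hat\phi_0)_{t\le n},\qquad \hat\sigma^2=\|\hat\varepsilon\|^2/n .$$
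We use only the usual properties of conditional least squares.

**C2:** $(\hat\phi_0,\hat\theta-\theta)=O_p(n^{-1/2})$. With probability tending to one the score equations hold, that is, $\hat\varepsilon$ is orthogonal to $\Pi\mathbf 1$ and $\Pi B\hat\varepsilon$.

Let $\mathcal P_r$ be the orthogonal projection on the span of
$$\Pi\mathbf 1,\qquad \Pi B\hat\varepsilon,\qquad \Pi\{I(X_{t-1}\le r)\}_{t\le n},\qquad \Pi\{X_{t-1}I(X_{t-1}\le r)\}_{t\le n},$$
and set
$$T_n(r)=\|\mathcal P_r\hat\varepsilon\|^2/\hat\sigma^2 .$$
This is the statistic of Chan et al. (2024), with the outer-product form of the information that they use in their computations. The projection form also defines it when the information is singular.

Let $X_{(1)}\le\dots\le X_{(n)}$ be the ordered values of $X_0,\dots,X_{n-1}$, and put
$$T_{n,k}=\sup\{T_n(r):X_{(k)}\le r\le X_{(n+1-k)}\}.$$
The untrimmed statistic is $T_{n,1}=\sup_{r\in\mathbb R}T_n(r)$.

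## 4 The null distribution

Let $\mu_j(z)=\int_{-\infty}^z w^je^{-w^2}dw$ and
$$\kappa=\frac1\pi\int_{-\infty}^\infty \frac{z^2e^{-2z^2}\{\mu_0(z)\mu_2(z)-\mu_1(z)^2\}^{1/2}}{\mu_2(z)^3}\,dz .$$
The integral is finite, and numerically $\kappa\approx0.45$.

**Theorem 1.** *Assume C1 and C2. Let $k_n\ge1$ be any integers with $k_n/n\to0$, and put $L_n=\log(n/k_n)$. Then, for every real $z$,*
$$P\big(T_{n,k_n}\le 2\log L_n+4\log\log L_n+z\big)\to\exp(-\kappa e^{-z/2}).$$
*In particular, this holds for $\sup_{r\in\mathbb R}T_n(r)$ with $L_n=\log n$.*

**Remark 1.** The limit does not involve $\theta$, $\sigma$ or the innovation law. Critical values simulated from a Gaussian random walk are therefore asymptotically exact under the conditions of the theorem. Critical values of the form $2\log L_n+2\log\log L_n+O(1)$ give asymptotic size one.

Theorem 1 follows from two further results. Let $W$ be a standard Brownian motion on $[0,1]$, with minimum $\underline W$ and maximum $\overline W$. With $0/0=0$, define
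$$U^-(\tau)=\sup_{f\text{ affine}}\frac{\{\int_0^1 f(W)I(W\le\tau)dW\}^2}{\int_0^1 f(W)^2I(W\le\tau)ds},\qquad U^+(\tau)=\frac{\{\int_0^1 I(W>\tau)dW\}^2}{\int_0^1 I(W>\tau)ds},$$
using versions of the integrals that are continuous in $\tau$. Put
$$T(\tau)=U^-(\tau)+U^+(\tau)-W_1^2 .$$
On $(\underline W,\overline W)$ this is the limit process of Chan et al. (2024), written in a basis that separates the two regimes.

**Theorem 2.** *Assume C1 and C2. For each $n$, the data and $W$ can be constructed on one probability space so that the following hold, where*
$$r_n(\tau)=X_0-\theta\varepsilon_0+n^{1/2}(1-\theta)\sigma\tau,\qquad d_n(\tau)=n^{1/2}\min(\tau-\underline W,\overline W-\tau).$$

*(a) For every $\epsilon>0$,*
$$\lim_{K\to\infty}\limsup_{n\to\infty}P\Big\{\sup_{d_n(\tau)\ge K}|T_n(r_n(\tau))-T(\tau)|>\epsilon\Big\}=0 .$$

*(b) For every $K$, $\sup_{d_n(\tau)\le K}T_n(r_n(\tau))=O_p(1)$.*

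Next, let $Z$ be a standard Brownian motion in $\mathbb R^4$ and $\ell_y=|Z_y|^2$. For affine $f$ put
$$J_x(f)=\tfrac12f(x)\ell_x-\tfrac12\int_0^xf'\ell\,dy=\tfrac12\int_0^xf\,d\ell,\qquad Q_x(f)=\int_0^xf^2\ell\,dy .$$
For $q=1,2$, let $U_q(x)=\sup J_x(f)^2/Q_x(f)$, over nonzero polynomials of degree less than $q$. By scaling, $s\mapsto U_q(e^s)$ is stationary.

**Theorem 3.** *Let $b_L=2\log L+4\log\log L$. As $L\to\infty$,*
$$P\Big\{\sup_{1\le x\le e^L}U_2(x)\le b_L+z\Big\}\to\exp(-2\kappa e^{-z/2}),$$
*and $\sup_{1\le x\le e^L}U_1(x)-b_L\to-\infty$ in probability.*

Theorem 2 also covers the ranges considered by Chan et al. (2024).

**Corollary 1.** *Assume C1 and C2.*

*(a) If $k_n/n\to\pi_0\in(0,1/2)$, then $T_{n,k_n}$ converges in distribution to the supremum of $T$ between the $\pi_0$- and $(1-\pi_0)$-quantiles of the occupation measure of $W$. This limit is finite.*

*(b) For fixed $r_L<r_U$, the supremum of $T_n(r)$ over $r\in n^{1/2}(1-\theta)\sigma[r_L,r_U]$ converges in distribution, in $[0,\infty]$, to $\sup_{[r_L,r_U]}T$. Almost surely, this limit is infinite exactly when $\underline W$ or $\overline W$ lies in $(r_L,r_U)$.*

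**Remark 2.** The last event has positive probability for every $r_L<r_U$. The limit in Theorem 1 of Chan et al. (2024) thus has an atom at infinity. The quantile-trimmed version that they tabulate is not affected.

## 5 Conclusion

Under a driftless IMA(1,1) null with i.i.d. innovations and a moment of order above two, the supLM test remains asymptotically similar without trimming, but it needs a non-classical centring. Limits of Darling–Erdős type are usually approached slowly, so simulated critical values are preferable in practice. We have not treated conditional heteroskedasticity, a drift under the null, or power.

---

# Supplement

We take $\sigma=1$ and $p\le3$ without loss of generality. Constants $C,c'>0$ may change from line to line. A uniform bound $O_p(g)$ means a bound by $g$ times a single tight sequence.

## A Preliminary results

Put $S_t=\varepsilon_1+\dots+\varepsilon_t$ and
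$$Y_t=\frac{X_t-X_0+\theta\varepsilon_0}{1-\theta}=S_t+\frac{\theta}{1-\theta}\,\varepsilon_t .$$
The spans defining $T_n$ are invariant under this change of units, so thresholds will be measured on the scale of $Y$. We use the following known facts.

**(F1)** There are a Brownian motion $\mathcal B$ and stopping times $0=s_0\le s_1\le\cdots$ with $S_t=\mathcal B_{s_t}$, $Es_1=1$ and $Es_1^{p/2}<\infty$. The *pieces*, meaning the increments of the path over $[s_{t-1},s_t]$ together with their durations, are i.i.d. (Skorokhod embedding; Hall and Heyde, 1980, Appendix I). We take $W_s=n^{-1/2}\mathcal B_{ns}$.

**(F2)** Given the time of its minimum, the two parts of $W$ seen from the minimum are independent Brownian meanders (Denisov, 1984). A meander of length $l$ has density $(\pi l/2)^{1/2}/\mathcal R_l$ with respect to a three-dimensional Bessel process $\mathcal R$ started at zero (Imhof, 1984).

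**(F3)** The total occupation density of $\mathcal R$ is distributed as the squared norm of a planar Brownian motion (Williams, 1974). For each $\eta>0$, almost surely $\mathcal R_s\ge s^{1/2-\eta}$ for all large $s$ (Dvoretzky and Erdős, 1951).

**(F4)** For $y\ge0$, $P(\min_{t\le N}S_t\ge-y)\le C(1+y)N^{-1/2}$, and likewise for $-S$ (Kozlov, 1976).

**(F5)** A martingale $M$ started at zero with jumps bounded by $k$ satisfies $P(|M|\ge a,\langle M\rangle\le b)\le2\exp\{-a^2/(2b+2ak)\}$. In discrete time this is due to Freedman (1975). For continuous martingales it holds with $k=0$.

**(F6)** Brownian local time $L_s^y$ is jointly continuous. Its supremum and its $1/4$-Hölder constant in $y$, both taken over $s\le2$, have finite moments. Tanaka's formula reads $\int_0^sI(W\le y)dW=W_s\wedge y-0\wedge y+L_s^y/2$ (Revuz and Yor, 1999, Chapters VI and XI).

### A.1 Brownian motion near its minimum

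**Lemma 1.** *(a) The total variation distance between the laws of $(L_1^{\underline W+y})_{0\le y\le\delta}$ and $(|Z_y|^2)_{0\le y\le\delta}$ tends to zero with $\delta$.*

*(b) Let $s_*$ minimize $\mathcal B$ on $[0,n]$, and let $\eta>0$. The probability that $\mathcal B_s-\mathcal B_{s_*}\ge|s-s_*|^{1/2-\eta}$ for all $s\in[0,n]$ with $|s-s_*|\ge K$ tends to one as $K\to\infty$, uniformly in $n$.*

*Proof.* By (F2), the path seen from its minimum has a density $D$ with respect to a reference law, under which two independent Bessel processes are stopped at times independent of them. The law of $D$ does not depend on the length of the time interval. Hence (b) follows from (F3).

Under the reference law, the sum $\ell$ of the two total occupation densities is distributed as $|Z|^2$. By transience, stopping changes $(\ell_y)_{y\le\delta}$ with probability tending to zero with $\delta$, under either law. Finally, $E(D\mid\ell_y,y\le\delta)\to1$ in $L^1$, by reverse martingale convergence and Blumenthal's zero–one law. ∎

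For $0<x<\min(0,W_1)-\underline W$, Tanaka's formula and its integral over the level give
$$\int_0^1f(W-\underline W)I(W\le\underline W+x)\,dW=J_x(f),$$
where $J_x$ is computed from $\ell_y=L_1^{\underline W+y}$. The corresponding quadratic variation is $Q_x(f)$. Hence, outside an event whose probability tends to zero with $\delta$, we can couple $W$ and $Z$ so that these quantities agree with those of $Z$, and
$$U^-(\underline W+x)=U_2(x),\qquad 0<x\le\delta. \tag{1}$$
By symmetry, the same holds for $U^+(\overline W-x)$ and $U_1(x)$, with another copy of $Z$.

For affine $f$, let $\|f\|=\max_{[0,e]}|f|$. Let $P_f$ be the law under which $dZ=fZ\,dy+d\beta$ on $[0,e]$, with $\beta$ a standard Brownian motion in $\mathbb R^4$.

**Lemma 2.** *Under $P_f$, for each $x\in(0,e]$ and all affine $g$,*
$$Q_x(g)\ge\zeta_x\,x^2(1+\|f\|)^{-2}\max_{[0,x]}g^2 ,$$
*where the law of $\zeta_x$ is free of $x$ and $f$ and has all negative moments.*

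*Proof.* On the first or the last quarter $\mathcal I$ of $[0,x]$, $|g|$ is at least half its maximum. Since $\beta=Z-\int fZ$,
$$\inf_{a\in\mathbb R^4}\|\beta-a\|_{L^2(\mathcal I)}\le(1+\|f\|)\|Z\|_{L^2(\mathcal I)} .$$
The square of the left side is distributed as $|\mathcal I|^2\sum_{j\ge1}\chi_j/(j\pi)^2$, with independent $\chi^2_4$ variables $\chi_j$. This sum has all negative moments. Take the minimum over the two quarters. ∎

### A.2 Approximation over a fixed stretch of time

Given $c>0$, call the first $N$ pieces *regular* if the following hold for all real $r$ and all integers $0\le j\le N^{1/2}$, with $I_t=I(Y_t\le r)$:

1. $|s_t-t|\le N^{1-c}$ and $|\varepsilon_t|\le N^{1/2-c}$ for $1\le t\le N$;
2. $\big|\sum_{t=1}^NI_t-\int_0^{s_N}I(\mathcal B\le r)ds\big|+\sum_{t=2}^N|I_t-I_{t-1}|\le N^{1-c}$;
3. $\big|\sum_{t=j+2}^N\varepsilon_tI_{t-1-j}-\int_0^{s_N}I(\mathcal B\le r)d\mathcal B\big|\le N^{1/2-c}$.

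The same definition applies, after a shift, to any run of consecutive pieces.

**Lemma 3.** *For all sufficiently small $c>0$, the first $N$ pieces are regular with probability at least $1-CN^{-c}$.*

*Proof.* Put $\alpha=(1-2/p)/8$ and $w=N^{1/2-3\alpha/2}$. Consider the event $\mathcal A$ on which:

- $|s_t-t|+|\sum_{i\le t}\varepsilon_i^2-t|\le N^{1-4\alpha}$ for $t\le N$;
- on $[0,2N]$, $|\mathcal B|\le N$, and $\mathcal B$ oscillates by at most $w$ over intervals of length $5N^{1-4\alpha}$;
- up to time $2N$, the local time of $\mathcal B$ is at most $N^{1/2+\alpha/2}$, and it varies by at most $N^{1/2-\alpha}$ over unit intervals of levels.

The complement of $\mathcal A$ has polynomially small probability. For the first item this follows from the inequalities of Doob and of von Bahr and Esseen (1965), since $(1-4\alpha)p/2>1$. The others follow from Gaussian tail bounds, (F6) and scaling.

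On $\mathcal A$, we have $|\varepsilon_t|\le w$ and
$$|Y_{t-1-j}-\mathcal B_s|\le Cw\quad\text{for } s\in[t-1,t]\cup[s_{t-1},s_t],\ \ -1\le j\le N^{1/2},\ \ j+2\le t\le N .$$
Also, $\mathcal B$ spends time $O(N^{1-\alpha})$ in any interval of length $O(w)$. Such an interval therefore contains $Y_t$ for only $O(N^{1-\alpha})$ indices $t$. Properties 1 and 2 follow.

For property 3 it suffices to take $|r|\le2N$. The difference to be bounded is the integral against $\mathcal B$ of a predictable process bounded by one. On $\mathcal A$ this process vanishes unless $|\mathcal B_s-r|\le Cw$ or $s\le s_{j+1}$, so the quadratic variation is $O(N^{1-\alpha})$. By (F5), the probability that $\mathcal A$ occurs and the difference exceeds $N^{1/2-\alpha/4}$ is at most $2\exp(-c'N^{\alpha/2})$. A union bound handles all integers $r$ and all $j$.

Now move the threshold from $\lfloor r\rfloor$ to $r$. By Tanaka's formula, the Brownian integral changes by $O(N^{1/2-\alpha})$ on $\mathcal A$. The sum changes by zero or, for some $k\le N$, by
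$$\sum_{t\ge j+2}\varepsilon_t\iota_t,\qquad \iota_t=I(\lfloor Y_k\rfloor<Y_{t-1-j}\le Y_k).$$
Fix $j$ and $k$. The terms with $t>k$ form a stochastic integral that is bounded as above. The term $t=k$ is at most $w$.

For $t<k$, let $\mathcal G_t$ be generated by $\varepsilon_1,\dots,\varepsilon_t$, by $\varepsilon_k$, and by the unordered sample $\varepsilon_1,\dots,\varepsilon_{k-1}$. Then $Y_k$ is $\mathcal G_0$-measurable and $\iota_t$ is $\mathcal G_{t-1}$-measurable. By exchangeability,
$$E(\varepsilon_t\mid\mathcal G_{t-1})=\frac{S_{k-1}-S_{t-1}}{k-t},\qquad E(\varepsilon_t^2\mid\mathcal G_{t-1})=\frac1{k-t}\sum_{i=t}^{k-1}\varepsilon_i^2 .$$
On $\mathcal A$, $\iota_t=1$ implies $|S_{k-1}-S_{t-1}|\le Cw$. The compensator of $\sum_{t<k}\varepsilon_t\iota_t$ is therefore $O(w\log N)$. The conditional second moment is at most $1+2N^{1-4\alpha}/(k-t)$, so the predictable variation is $O(N^{1-\alpha})$. The martingale increments are at most $2w$ on the $\mathcal G_0$-event $\{\max_{t<k}|\varepsilon_t|\le w\}$, which contains $\mathcal A$. Thus (F5) gives the same exponential bound as before. A union bound over $j$ and $k$ completes the proof. ∎

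### A.3 Approximation at every distance from the minimum

Fix a small $c$ as in Lemma 3. Let $m=\min_{[0,s_n]}\mathcal B$, $\Delta=1-B$, and $v(r)=\{I(Y_{t-1}\le r)\}_{t\le n}$.

**Lemma 4.** *Uniformly in $x\ge1$, $r\le m+x$ and $j\ge0$,*
$$\|v(r)\|^2=\int_0^{s_n}I(\mathcal B\le r)ds+O_p(x^{2-c}),\qquad \|\Delta v(r)\|^2=O_p(x^{2-c}),$$
$$\langle\varepsilon,B^jv(r)\rangle=\int_0^{s_n}I(\mathcal B\le r)d\mathcal B+O_p\{(1+j)^2x^{1-c}\}.$$
*Moreover, $\min_tY_t\ge m-O_p(1)$. If $m$ is attained in piece $t_*$, then $\max_t|\varepsilon_t|/(1+|t-t_*|)=O_p(1)$. For fixed $K$, all $t$ with $Y_t\le m+K$ are within $O_p(1)$ of $t_*$. The analogous statements hold at the maximum, for $I(Y_{t-1}>r)$.*

*Proof.* Let $N$ run over the powers of two, up to the first one that is at least $n$. To each block $(iN,(i+1)N]$ with $0\le iN<n$ attach the window
$$(a_i,b_i]=((i-1)N,(i+2)N]\cap(0,n].$$
Its length is between $N/2$ and $3N$. Let $R_i$ be the range of $\mathcal B$ over the pieces in the window. The Burkholder–Davis–Gundy inequality gives $ER_i^p\le CN^{p/2}$.

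If $t_*$ is in block $i$, the walk run backwards from $a_i$ and the walk run forwards from $b_i$ both fall by at most $R_i$. These two walks and the window are independent. By (F4) and Hölder's inequality,
$$\begin{aligned}P(t_*\in\text{block }i,\ \text{window }i\text{ irregular})&\le\frac{C\,E\{(N^{1/2}+R_i)^2;\ \text{irregular}\}}{(a_i+N)^{1/2}(n-b_i+N)^{1/2}}\\&\le\frac{CN^{1-c(1-2/p)}}{(a_i+N)^{1/2}(n-b_i+N)^{1/2}}.\end{aligned}$$
The sum over $i$ is at most $CN^{-c(1-2/p)}$, which is summable over dyadic $N$. Let $\mathcal D_N$ be the window attached to the block containing $t_*$. With probability arbitrarily close to one, $\mathcal D_N$ is regular for all $N$ above a constant $N_0$.

We work on this event and on that of Lemma 1(b), with $\eta=c/10$. Since $s_n/n\to1$ and $W_1>\underline W$, the bound in Lemma 1(b) extends to $[0,s_n]$, with the same minimizer, with probability tending to one.

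Let $D=|t-t_*|$ exceed a large constant $N_1$, and apply property 1 to $\mathcal D_N$ with $D\le N<2D$. Then $|\varepsilon_t|\le CD^{1/2-c}$, and piece $t$ is at distance at least $D/2$ from $s_*$. Hence
$$Y_t-m>D^{1/2-2\eta},\qquad \mathcal B-m>D^{1/2-2\eta}\ \text{ on piece }t. \tag{2}$$
With probability tending to one, the first inequality also holds for $t=0$. For $D\le N_1$, property 1 bounds $|\varepsilon_t|$ by a constant. This proves the assertions about $\min_tY_t$ and $t_*$.

For the displayed estimates we may assume that $x$ exceeds a large constant. Take the least $N\ge4x^{2/(1-4\eta)}$, or the largest $N$ if there is none. In the first case, (2) shows that all visits of $Y$ and $\mathcal B$ to $(-\infty,m+x]$ occur within $N/4$ steps of $t_*$. In the second case $\mathcal D_N=(0,n]$. In both cases, for $j\le(N/2)^{1/2}$, the sums and integrals in the lemma equal those over $\mathcal D_N$, apart from boundary terms. These are $O(1)$ for the counts and $O(N^{1/2-c})$ for the score. Properties 2 and 3 give the estimates, because $N^{1-c}\le Cx^{2-c}$ and $N^{1/2-c}\le Cx^{1-c}$.

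For larger $j$, use the crude bound $|\langle\varepsilon,B^jv(r)\rangle|\le CN(N+j)^{1/2-c}\le Cj^2N^{1/2-c}$. The stochastic integral obeys the same bound, by the case $j=0$.

For the maximum, apply the result to $-\varepsilon$ and take one-sided limits in $r$. ∎

## B Proofs

### B.1 Proof of Theorem 1

We use Theorems 2 and 3, which are proved below. Put $x^+=k_n^{1/2}L_n$ and $x^-=\max(1,k_n^{1/2}/L_n)$. Then $x^+\to\infty$, $x^+=o(n^{1/2})$, and for fixed $\delta>0$,
$$\log(\delta n^{1/2}/x^\pm)=L_n/2+O(\log L_n). \tag{3}$$

By Lemma 1(a) and scaling, the time spent by $\mathcal B$ below $m+x^\pm$, divided by $(x^\pm)^2$, converges in law to $\int_0^1\ell\,dy\in(0,\infty)$. By Lemma 4, with probability tending to one, more than $k_n$ observations lie below $m+x^+$. If $x^->1$, fewer than $k_n$ lie below $m+x^-$. Lemma 4 also shows that the upper end of the search range is $\overline W+o_p(1)$ on the scale of $\tau$.

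Consequently, when $\delta<\overline W-\underline W$, the range contains $\underline W+[x^+n^{-1/2},\delta]$. Its part with $d_n(\tau)\ge1$ is contained in $[\underline W+x^-n^{-1/2},\overline W-n^{-1/2}]$.

Write $c_n=2\log L_n+4\log\log L_n$, so that $c_n\to\infty$. By Theorem 2, we may ignore the thresholds with $d_n(\tau)\le K$ and replace $T_n$ by $T$ at the others. Three regions remain.

- On $[\underline W+\delta,\overline W-\delta]$, $T$ is continuous, so its supremum is $O_p(1)$.
- On $[\overline W-\delta,\overline W-n^{-1/2}]$, $T\le U^++O_p(1)$. The argument above, applied at the maximum, shows that only distances of at least $x^-n^{-1/2}$ from $\overline W$ occur here. By the analogue of (1), by (3) and by Theorem 3, the supremum over this region minus $c_n$ tends to $-\infty$ on the coupling event.
- On $(\underline W,\underline W+\delta]$, $T-U^-=U^+-W_1^2$, which tends to zero uniformly as $\delta\to0$. By (1), the supremum of $U^-$ over the relevant thresholds lies between the suprema of $U_2$ over $[x^+n^{-1/2},\delta]$ and over $[x^-n^{-1/2},\delta]$.

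If $L$ is either quantity in (3), then $c_n=b_L+2\log2+o(1)$. By stationarity and Theorem 3, each of the last two suprema is at most $c_n+z$ with probability tending to $\exp(-\kappa e^{-z/2})$. Let $n\to\infty$, and then $K\to\infty$ and $\delta\to0$. ∎

### B.2 Proof of Theorem 2

Let $m'=\max_{[0,s_n]}\mathcal B$. With probability tending to one, $m=n^{1/2}\underline W$ and $m'=n^{1/2}\overline W$. For $r=n^{1/2}\tau$, put $x=r-m$, $x'=m'-r$ and $d=\min(x,x')$. In Steps 1 and 2, bounds are uniform over $d\ge1$. Define
$$h_1(y)=\frac{I(y\le r)}x,\qquad h_2(y)=\frac{(r-y)^+}{x^2},\qquad h_3(y)=\frac{I(y>r)}{x'},$$
$$H_i=\int_0^{s_n}h_i(\mathcal B)d\mathcal B,\qquad \Gamma_{ik}=\int_0^{s_n}h_i(\mathcal B)h_k(\mathcal B)ds .$$
The matrix $\Gamma$ is block diagonal, with blocks $\{1,2\}$ and $\{3\}$.

#### Step 1: The Brownian quantities

We claim that for every $\eta>0$,
$$|H|+\|\Gamma\|+\|\Gamma^{-1}\|=O_p(d^\eta),\qquad H^\intercal\Gamma^{-1}H=U^-(\tau)+U^+(\tau)+o_p(1). \tag{4}$$
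Take $\delta$ small. With probability close to one, the couplings in (1) hold, and both $0$ and the path between times $n$ and $s_n$ are more than $\delta n^{1/2}$ from the extremes.

If $x\le\delta n^{1/2}$, then $x=d$, and the first block is the same for the horizons $n$ and $s_n$. It consists of $J_x$ and $Q_x$, for a rescaled $Z$, in the basis $1/x$, $(x-y)/x^2$. By scaling and Lemma 2, the supremum of its three norms over $e^k\le x\le e^{k+1}$ has a law free of $k$, with all moments. The Borel–Cantelli lemma gives the bound $O_p(x^\eta)$.

If $x>\delta n^{1/2}$, the first block is a continuous function of the rescaled horizon and level on a compact set, and its matrix is positive definite there. Its three norms are $O_p(1)$, and replacing $s_n$ by $n$ changes it by $o_p(1)$.

The second block is treated in the same way, which proves (4). From now on $\eta=c/20$.

#### Step 2: Scores and information

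Let $\mathbf v_i=\{h_i(Y_{t-1})\}_{t\le n}$. Since $(r-y)^+=\int_{-\infty}^rI(y\le r')dr'$, integrating the estimates of Lemma 4 over the level gives
$$\langle\mathbf v_i,\mathbf v_k\rangle=\Gamma_{ik}+O_p(d^{-c}),\quad \|\Delta\mathbf v_i\|=O_p(d^{-c/2}),\quad \langle\varepsilon,B^j\mathbf v_i\rangle=H_i+O_p\{(1+j)^2d^{-c}\}.$$
Also $\|\mathbf v_i\|_\infty=O_p(1/d)$.

We may assume that $|\hat\theta|$ is bounded away from one. Put
$$\mathbf u_i=(1-\hat\theta)\Pi\mathbf v_i=(1-\hat\theta)\sum_{j\ge0}\hat\theta^jB^j\mathbf v_i=\mathbf v_i-\hat\theta\,\Pi\Delta\mathbf v_i,\qquad i\le3 .$$
The last two expressions yield
$$\langle\varepsilon,\mathbf u_i\rangle=H_i+O_p(d^{-c}),\qquad \langle\mathbf u_i,\mathbf u_k\rangle=\Gamma_{ik}+O_p(d^{\eta-c/2}). \tag{5}$$

Let $\mathbf e_t$ denote the coordinate vectors, and let $\tilde\varepsilon=\hat\varepsilon+\hat\phi_0\Pi\mathbf 1$. The model equation gives
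$$\tilde\varepsilon=\varepsilon+(\hat\theta-\theta)\Pi B\varepsilon-\theta\varepsilon_0\Pi\mathbf e_1. \tag{6}$$
Thus $\|\hat\varepsilon-\varepsilon\|=O_p(1)$. For small $c$, the Marcinkiewicz–Zygmund law then gives $\hat\sigma^2=1+O_p(n^{-c})$.

The remaining regressor is
$$\mathbf u_4=n^{-1/2}(1-\hat\theta)\Pi B\hat\varepsilon=n^{-1/2}(\hat\varepsilon-\Delta\Pi\hat\varepsilon).$$
By the ergodic theorem, $\|\mathbf u_4\|^2\to(1-\theta)/(1+\theta)$ in probability. We have $\|\Delta^\intercal\mathbf v_i\|\le\|\Delta\mathbf v_i\|+\|\mathbf v_i\|_\infty$, $\langle\hat\varepsilon,\mathbf v_i\rangle=O_p(d^\eta)$ and $d=O_p(n^{1/2})$. Hence
$$\langle\mathbf u_4,\mathbf u_i\rangle=O_p(d^{-c/2}),\qquad i\le3. \tag{7}$$
The middle term in (6) is $O_p(1)\mathbf u_4$ plus a vector of norm $O_p(n^{-1/2})$. The last term has $\ell^1$ norm $O_p(1)$. Therefore
$$\langle\tilde\varepsilon,\mathbf u_i\rangle=H_i+O_p(d^{-c/2}),\qquad i\le3. \tag{8}$$

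#### Step 3: Proof of (a)

Restrict to $d\ge K$. For large $K$, with probability close to one, the matrix errors in (5) and (7) are small compared with $\|\Gamma^{-1}\|^{-1}$, so the perturbed matrices can be inverted.

Let $\mathcal P$ project on the span of $\mathbf u_1,\mathbf u_2,\mathbf u_3$. Since $\hat\varepsilon\perp\mathbf u_4$, equations (4), (5) and (7) give
$$\hat\sigma^2T_n=\|\mathcal P\hat\varepsilon\|^2+O_p(d^{-c/4}).$$
The vector $\Pi\mathbf 1$ lies in this span and is orthogonal to $\hat\varepsilon$, so
$$\|\mathcal P\hat\varepsilon\|^2=\|\mathcal P\tilde\varepsilon\|^2-\langle\tilde\varepsilon,\Pi\mathbf 1\rangle^2/\|\Pi\mathbf 1\|^2 .$$
By (4), (5) and (8), the first term is $H^\intercal\Gamma^{-1}H+O_p(d^{-c/4})$. By (6), the second is $S_n^2/n+o_p(1)=W_1^2+o_p(1)$. Dividing by $\hat\sigma^2$ and using (4), we obtain
$$T_n=T(\tau)+O_p(d^{-c/4})+o_p(1).$$
The tight factor in the $O_p$ term does not depend on $K$. This proves (a).

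#### Step 4: Proof of (b)

Form $\mathbf u_1,\mathbf u_2$ at the threshold $m'+n^{1/2}$, which exceeds all observations with probability tending to one. The estimates of Step 2 hold for these vectors with $n^{1/2}$ in place of $d$, and the first block of $\Gamma$ has an $O_p(1)$ inverse. So the Gram matrix of $\mathbf u_1,\mathbf u_2,\mathbf u_4$ has an $O_p(1)$ inverse. These three vectors have sup norm $o_p(1)$, and their inner products with $\hat\varepsilon$ are $O_p(1)$.

Let $\mathcal K$ be the set of $t$ with $Y_{t-1}\le m+K$ or $Y_{t-1}\ge m'-K$. Whenever $d\le K$, the range of $\mathcal P_r$ lies in the span of $\mathbf u_1,\mathbf u_2,\mathbf u_4$ and $\{\Pi\mathbf e_t:t\in\mathcal K\}$.

By Lemma 4, $|\mathcal K|=O_p(1)$ and $\max_{t\in\mathcal K}|\langle\hat\varepsilon,\Pi\mathbf e_t\rangle|=O_p(1)$. The Gram matrix of the $\Pi\mathbf e_t$ has eigenvalues at least $1/4$, because $\|\Pi^{-1}\|\le2$. Their $\ell^1$ norms are bounded, so their inner products with $\mathbf u_1,\mathbf u_2,\mathbf u_4$ are $o_p(1)$. The projection of $\hat\varepsilon$ on the joint span is therefore $O_p(1)$. ∎

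### B.3 Proof of Theorem 3

Put $\rho(u)=\tfrac12\kappa u^2e^{-u/2}$ and $\lambda=\log u$. For $x_0\in[e^{-2u^2},1]$, let $\nu=\inf\{x\ge x_0:U_q(x)\ge u\}$. Steps 1–4 show that, uniformly in $x_0$ as $u\to\infty$,
$$P(1<\nu\le e)=O(u^{7/4}e^{-u/2})\ \text{ if }q=1,\qquad P(1<\nu\le e)\sim\rho(u)\ \text{ if }q=2. \tag{9}$$
Step 5 deduces the theorem. The device of mixing likelihood ratios to compute crossing probabilities comes from Robbins and Siegmund (1970); see also Lerche (1986) and Siegmund and Yakir (2000).

#### Step 1: A change of measure

Choose $C_0$ so that $P\{Q_e(1)>C_0u\}=O(e^{-u})$. It suffices to study the event $\mathcal E=\{1<\nu\le e,\ Q_\nu(1)\le C_0u\}$, on which $U_q(\nu)=u$.

Let $A_x$ be the matrix of $Q_x$ in the monomial basis, and let $df$ be Lebesgue measure on the $q$ coefficients of $f$. Write $F(x)=\int_0^xf$. Since $d\ell=2Z\cdot dZ+4\,dy$, the density of $P_f$ with respect to $P$ up to time $x$ is $\exp\{J_x(f)-Q_x(f)/2-2F(x)\}$. Moreover,
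$$\int e^{J_x(f)-Q_x(f)/2}df=(2\pi)^{q/2}(\det A_x)^{-1/2}e^{U_q(x)/2}.$$
Optional stopping and Fubini's theorem give the identity
$$P(\mathcal E)=(2\pi)^{-q/2}e^{-u/2}\int E_f(\Omega;\mathcal E)\,df,\qquad \Omega=e^{2F(\nu)}(\det A_\nu)^{1/2}. \tag{10}$$
On $\mathcal E$ we have $\det A_\nu\le Cu^q$.

Let $R=\int_0^\nu f^+$. We claim that
$$E_f(e^{3R};\mathcal E)\le Cu^{3/2}(1+\|f\|)^4. \tag{11}$$
Under $P_f$,
$$Z_y=e^{F(y)}\xi_y,\qquad \xi_y=\int_0^ye^{-F}d\beta .$$
Thus $\ell_y/v(y)\sim\chi_4^2$, where $v(y)=\int_0^ye^{2F(y)-2F(s)}ds$.

Suppose $R>2$ and put $\delta=1/(1+\|f\|)$. The part of $[0,\nu]$ where $f\ge0$ is an interval longer than $2\delta$. On its last subinterval of length $\delta$ we have $v\ge\delta e^{2R-4}$. The bound $Q_\nu(1)\le C_0u$ and Jensen's inequality on that subinterval give
$$e^{3R}\le Cu^{3/2}\delta^{-4}\int_0^e\{\ell_y/v(y)\}^{-3/2}dy .$$
Since $E(\chi_4^2)^{-3/2}<\infty$, (11) follows.

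On $\mathcal E$, $2F(\nu)\le3R-\int_0^\nu|f|\le3R-c'\|f\|$. So for a large constant $K\ge3$, the region $\|f\|>K\lambda$ contributes $o(1)$ to the integral in (10). From now on $\|f\|\le K\lambda$, and hence $|f'|\le K\lambda$. This region has volume $O(\lambda^q)$. For any event $\mathcal H$, Hölder's inequality gives
$$E_f\{e^{2R}(\det A_\nu)^{1/2};\mathcal E\cap\mathcal H\}\le Cu^{1+q/2}\lambda^{8/3}P_f(\mathcal H)^{1/3}. \tag{12}$$
As $F(\nu)\le R$, this proves (9) for $q=1$.

Now let $q=2$. We must show that the integral in (10) is asymptotic to $\pi\kappa u^2$. By (12), we may discard events whose $P_f$-probability is uniformly $O(u^{-c'})$. Call $x\in[1,e]$ *admissible* if $F(x)\ge2\lambda/5$. If $\nu$ is not admissible, then $\Omega\le Cu^{9/5}$, so this case may be discarded too.

#### Step 2: The process under $P_f$

Suppose $f$ has an admissible point, and let $\bar x$ be the largest one. Let $y_*$ be the first point where $F=\lambda/5$. Put
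$$\xi=\xi_{y_*},\qquad V=\int_0^{y_*}e^{-2F},\qquad \chi=|\xi|^2/V .$$
Then $y_*\ge1/(5K)$, $V\ge c'/\lambda$ and $\chi\sim\chi^2_4$. We show that on an event $\mathcal G$ with $P_f(\mathcal G^c)=O(u^{-c'})$,
$$Q_x(g)=\{1+o(1)\}|\xi|^2\int_0^xg^2e^{2F}\quad\text{for admissible }x\text{ and affine }g, \tag{13}$$
$$|U_2(x)^{1/2}-Q_x(f)^{1/2}|\le u^{1/4}\quad\text{for }x_0\le x\le e. \tag{14}$$
Here and below, the $o(1)$ terms have deterministic uniform bounds.

Since $F$ is concave or convex and $F(0)=0$, we have $F\ge\lambda/5$ on $[y_*,\bar x]$. Take $\eta=1/100$. Outside an event of probability $O(u^{-c'})$,
$$|\xi|\ge u^{-\eta}V^{1/2},\qquad \sup_{y\le y_*}|\xi_y|\le u^\eta V^{1/2},\qquad \sup_{y_*\le y\le\bar x}|\xi_y-\xi|\le u^{\eta-1/5}.$$
It follows that $|Z_y-e^{F(y)}\xi|\le|\xi|(u^{1/4}+u^{-1/6}e^{F(y)})$ on $[0,\bar x]$. For admissible $x$, integration over $[x-1/(K\lambda),x]$ gives $\int_0^xg^2e^{2F}\ge c'u^{4/5}\lambda^{-3}\|g\|^2$. The triangle inequality in $L^2$ now gives (13).

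For (14), write
$$J_x(g)=\int_0^xfg\,\ell\,dy+\int_0^xgZ\cdot d\beta+2\int_0^xg .$$
In the norm dual to $Q_x^{1/2}$, the left side has norm $U_2(x)^{1/2}$, and the first term on the right has norm $Q_x(f)^{1/2}$.

Cover $[x_0,e]$ by $O(u^2)$ cells $[a,ea]$ with $a\le1$. For a given cell, use the basis $1/a$, $y/a^2$. Let $N_x$ be the vector of martingale terms and $\tilde A_x$ its quadratic variation, which is the matrix of $Q_x$. By Lemma 2 and $E_f\ell_y\le4yu^{2eK}$, the eigenvalues of $\tilde A_x$ lie in $[u^{-1/10},u^C]$ throughout the cell, except with probability $O(u^{-4})$. The term $2\int_0^xg$ then has norm $O(u^{1/20})$.

Mixing the exponential supermartingales of $N$ over a standard normal parameter gives the supermartingale
$$\det(1+\tilde A_x)^{-1/2}\exp\{\tfrac12N_x^\intercal(1+\tilde A_x)^{-1}N_x\},$$
which starts at one. It stays below $u^4$ except with probability $u^{-4}$. In that case $N_x^\intercal\tilde A_x^{-1}N_x\le C\lambda u^{1/10}$ on the cell. A union bound over cells proves (14). In particular,
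$$Q_\nu(f)=\{1+o(1)\}u\quad\text{on }\mathcal E\cap\mathcal G. \tag{15}$$

#### Step 3: Large values of $|f(\nu)|$ are negligible

If $f(\nu)<-\lambda^{4/5}$, the bound on $f'$ gives $R-F(\nu)=\int_0^\nu f^-\ge c'\lambda^{3/5}$. By (12), this case contributes $o(u^2)$.

Suppose $\bar f=f(\nu)>\lambda^{4/5}$. We have $F(\nu)-F(y)=(\nu-y)f\{(y+\nu)/2\}$. The last factor lies between $\bar f$ and $f(\nu/2)=F(\nu)/\nu\ge c'\lambda$, so it is at least a constant times $\bar f$. By (13) and Hadamard's inequality in the basis $1,\ \nu-y$,
$$(\det A_\nu)^{1/2}\le C|\xi|^2e^{2F(\nu)}\bar f^{-2}.$$
On $[\nu-1/\bar f,\nu]$ we have $f\sim\bar f$, so (13) and (15) give $|\xi|^2e^{2F(\nu)}\le Cu/\bar f$. Therefore $\Omega\le Cu^2\lambda^{-16/5}|\xi|^{-2}$. Since $E_f|\xi|^{-2}=1/(2V)\le C\lambda$ and the volume is $O(\lambda^2)$, this case contributes $O(u^2\lambda^{-1/5})$.

#### Step 4: The main term

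It remains to treat admissible $\nu$ with $|f(\nu)|\le\lambda^{4/5}$. Put $b=-f'$. From $F(\nu)=\nu f(\nu)+b\nu^2/2$ we get $\lambda/20\le b\le K\lambda$. Write
$$f(y)=b(y_0-y),\qquad df=b\,db\,dy_0,\qquad z=b^{1/2}(\nu-y_0).$$
Then $\nu-y_0=o(1)$, $z^2=o(b)$ and $2F(y)=by_0^2-b(y-y_0)^2$. On $[0,y_*]$ we have $F(y)\ge by_0y/2$, so dominated convergence gives $V\sim1/(2by_0)$.

Set
$$M=\frac{\chi\,e^{by_0^2}}{2y_0b^{1/2}},$$
and substitute $w=b^{1/2}(y-y_0)$ in (13). The lower limit $-b^{1/2}y_0$ may be replaced by $-\infty$. Indeed, the omitted moments are $O(e^{-by_0^2/2})$, while the smallest eigenvalue of $\{\mu_{i+j}(z)\}_{i,j=0,1}$ is $e^{-o(b)}$. We obtain
$$Q_\nu(f)\sim M\mu_2(z),\qquad (\det A_\nu)^{1/2}\sim Mb^{-3/2}(\mu_0\mu_2-\mu_1^2)^{1/2}(z),\qquad e^{2F(\nu)}=\frac{2y_0b^{1/2}Me^{-z^2}}{\chi}.$$

Define $\Psi$ by
$$\Psi\{\log\mu_2(z)\}=e^{-z^2}(\mu_0\mu_2-\mu_1^2)^{1/2}(z)/\mu_2(z)^2,$$
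and by $\Psi(v)=0$ for $v\ge\log\mu_2(\infty)$. This function is continuous on $\mathbb R$. As $z\to-\infty$, $\mu_2\sim|z|e^{-z^2}/2$ and $(\mu_0\mu_2-\mu_1^2)^{1/2}\sim e^{-z^2}/(4z^2)$. Hence $\Psi(v)\sim v^{-2}$ as $v\to-\infty$. A change of variable gives $\int\Psi=\pi\kappa<\infty$. By (15),
$$\Omega=\{1+o(1)\}\,u^2\,\frac{2y_0}{b\chi}\,\Psi\{\lambda-\log M+o(1)\}. \tag{16}$$

*Upper bound.* Replace $\Psi$ by $\Psi^\epsilon(v)=\sup_{|v'-v|\le\epsilon}\Psi(v')$. The resulting bound depends on the path only through $\chi$, whose law is free of $f$. Integrate first over $b$, using $\partial\log M/\partial b=y_0^2-1/(2b)\sim y_0^2$. The integral in (10), divided by $u^2$, has upper limit at most
$$E\Big(\frac2\chi\Big)\int_1^e\frac{dy_0}{y_0}\int\Psi^\epsilon=\int\Psi^\epsilon .$$
This tends to $\pi\kappa$ as $\epsilon\to0$, by dominated convergence.

*Lower bound.* Keep $b\in[\lambda/20,K\lambda]$ and restrict to
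$$1+\epsilon\le y_0\le e-\epsilon,\qquad \epsilon\le\chi\le1/\epsilon,\qquad \mu_2(-1/\epsilon)\le u/M\le\mu_2(1/\epsilon).$$
Then $by_0^2=\lambda+O(\log\lambda)$, so $\|f\|\le K\lambda$. All points between $x_\pm=y_0\pm(1+1/\epsilon)b^{-1/2}$ are admissible.

On $\mathcal G$, (13) gives $Q_{x_-}(f)\le(1-c')u$ and $Q_{x_+}(f)\ge(1+c')u$, with $c'$ depending on $\epsilon$. Since $Q_x(f)$ increases with $x$, (14) forces $\nu\in(x_-,x_+)$. Also $Q_\nu(1)=O(u/\lambda)$. So $\mathcal E$ occurs and (16) applies.

Integrate as before, using the lower $\epsilon$-envelope of $\Psi$. Removing $\mathcal G^c$ costs $o(u^2)$, since the integrand is $O(u^2)$ and the volume is $O(\lambda^2)$. Letting $u\to\infty$ and then $\epsilon\to0$ gives the lower limit $\pi\kappa$. This proves (9).

#### Step 5: Independent blocks

Take $u=b_L+z$, with $z$ as in the theorem, so that $L\rho(u)\to2\kappa e^{-z/2}$. By (9) and stationarity,
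$$P\Big\{\sup_{[1,e^L]}U_1\ge u\Big\}\le P\{U_1(1)\ge u\}+CLu^{7/4}e^{-u/2}\to0$$
for every $z$. This is the assertion about $U_1$.

For $U_2$, rescale and sum (9) over the cell in which the first crossing occurs. For integers $1\le h\le2u^2$,
$$P\Big\{U_2(1)<u\le\sup_{[1,e^h]}U_2\Big\}\sim h\rho(u). \tag{17}$$

Now put $h=\lfloor u^2\rfloor$, $g=\lfloor u^{3/2}\rfloor$ and $a_k=e^{k(h+g)}$. On the block $[a_ke^g,a_{k+1}]$, let $U^{(k)}$ be $U_2$ computed from $Z_{y\vee a_k}-Z_{a_k}$, and let $\mathcal M_k$ be its supremum. The $\mathcal M_k$ are i.i.d.

Rescale any cell $[a,ea]$ of the block to $[1,e]$. By Lemma 2 and Markov's inequality, except with probability $O(e^{-u})$, both $\sup|Z|$ and $\sup\|A_x^{-1}\|$ are at most $e^u$, and the two paths differ by at most $e^{u-g/2}$. The entries of $J_x$ and $A_x$ are quadratic functionals of the path that are bounded in the sup norm. Hence $|U_2-U^{(k)}|\le e^{Cu-g/2}\le1/u$ on the whole block, except with probability $O(u^2e^{-u})=o\{\rho(u)\}$.

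Since $\rho(u\pm1/u)\sim\rho(u)$, (17) gives $P(\mathcal M_0\ge u)\ge\{1+o(1)\}h\rho(u)$. Conversely, $\mathcal M_0$ is independent of $U_2(1)$, so (17) also gives
$$P(\mathcal M_0\ge u)\,P\{U_2(1)<u-1/u\}\le\{1+o(1)\}(h+g)\rho(u).$$
Thus $P(\mathcal M_0\ge u)\sim h\rho(u)$. The same upper bound, with $g$ in place of $h$, shows that $U_2$ reaches $u$ on a given gap $[a_k,a_ke^g]$ with probability $O\{g\rho(u)\}$.

There are $\{1+o(1)\}L/h$ blocks. The gaps, the last incomplete block and the approximation errors therefore have total probability $o(1)$. By independence,
$$P\Big\{\sup_{[1,e^L]}U_2\le u\Big\}=e^{-L\rho(u)}+o(1)\to\exp(-2\kappa e^{-z/2}).\qquad\blacksquare$$

### B.4 Proof of Corollary 1

By Lemma 4, the empirical distribution function of the $n^{-1/2}Y_t$ differs uniformly by $o_p(1)$ from the occupation distribution function of $W$. The latter is continuous and strictly increasing on $[\underline W,\overline W]$, so the quantiles differ by $o_p(1)$. Part (a) follows from Theorem 2(a) and the continuity of $T$ on $(\underline W,\overline W)$.

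For (b), almost surely neither extreme equals $r_L$ or $r_U$. The approximation of $T_n$ by $T$ is uniform at any fixed positive distance from $\{\underline W,\overline W\}$. Between the extremes this is Theorem 2(a). Below $\underline W$ both quantities vanish. Above $\overline W$ it follows from Step 3 of Section B.2, with $\mathbf u_3$ omitted and $\mathbf u_1,\mathbf u_2$ as in Step 4 of that section.

It remains to show that $T$ is unbounded near each extreme. The variable $U_1(1)=\ell_1^2/(4\int_0^1\ell)$ has unbounded support. By stationarity, $P\{\limsup_{x\downarrow0}U_1(x)\ge K\}\ge P\{U_1(1)\ge K\}>0$ for every $K$. Blumenthal's law makes this probability one. Since $U_2\ge U_1$, (1) and its analogue at the maximum complete the proof. ∎
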